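# Metric Entropy and the Number of Cutting Planes for Quadratic Programs on Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many cuts are needed to solve a convex quadratic program on measures with a continuum of constraints, when a cut may be any dual constraint violated by more than $\delta$. The kernels are known and continuous, and primal and dual solutions of equal value are assumed to exist, with a known bound on their masses. If the potentials generated by the kernels have $\varepsilon$-entropy $O(\varepsilon^{-p})$, then $O(\delta^{-p})$ cuts suffice for $p\neq1$, and $O(\delta^{-1}\log(1/\delta))$ for $p=1$. Over this class of kernels, no deterministic method can improve either order, so the logarithm at $p=1$ is necessary. For each fixed pair of Hölder kernels on a compact subset of $\mathbb R^d$, the entropy also bounds from below the worst-case number of atoms of an approximate solution, up to a squared logarithm. The upper bounds rest on a dimension-free form of the centre of gravity method in arbitrary normed spaces. We count cuts, not arithmetic operations.

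**AMS subject classifications:** 90C48, 90C34, 90C60, 41A46

**Key words:** Quadratic programming on measure spaces, Cutting plane method, Metric entropy, Oracle complexity, Brunn–Minkowski inequality

## 1. Introduction

Throughout, $X$ and $Y$ are compact metric spaces, $M(X)$ is the space of finite signed Borel measures on $X$, and $M^+(X)$ is its positive cone. The data are continuous real functions $f$ on $X\times X$, $\phi$ on $X\times Y$, $g$ on $Y$ and $h$ on $X$. The kernel $f$ is symmetric and positive semi-definite. We write

$$(f\mu)(s)=\int_X f(t,s)\,d\mu(t),\quad (\phi\mu)(y)=\int_X\phi(s,y)\,d\mu(s),\quad (\phi^*\nu)(s)=\int_Y\phi(s,y)\,d\nu(y),$$

and we put $\|\mu\|_f^2=\int_X f\mu\,d\mu$ and $w_{\mu,\nu}=\phi^*\nu-f\mu$. Wu [22] studied the following quadratic form of the general capacity problem, together with its dual.

**CQP**

$$\begin{aligned}&\text{Minimize}\quad J(\mu)=\tfrac12\|\mu\|_f^2+\int_X h\,d\mu\\ &\text{Subject to}\quad \phi\mu\geqslant g\ \text{ on } Y,\qquad \mu\in M^+(X).\end{aligned}$$

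**DCQP**

$$\begin{aligned}&\text{Maximize}\quad D(\mu,\nu)=-\tfrac12\|\mu\|_f^2+\int_Y g\,d\nu\\ &\text{Subject to}\quad w_{\mu,\nu}\leqslant h\ \text{ on } X,\qquad \mu\in M(X),\ \nu\in M^+(Y).\end{aligned}$$

Expanding both sides shows that, for all measures $\lambda,\mu,\nu$,

$$J(\lambda)-D(\mu,\nu)=\tfrac12\|\lambda-\mu\|_f^2+\int_X(h-w_{\mu,\nu})\,d\lambda+\int_Y(\phi\lambda-g)\,d\nu. \tag{1}$$

**Condition $S_R$.** There are nonnegative measures $\mu^*,\nu^*$, each of mass at most $R$, such that $\mu^*$ is feasible for CQP, $(\mu^*,\nu^*)$ is feasible for DCQP, and $J(\mu^*)=D(\mu^*,\nu^*)$. We denote this common value by $V$.

A solvable CQP with a strictly feasible point satisfies Condition $S_R$ for some $R$ [22, Theorem 1.1].

We call $(\lambda,\mu,\nu)\in M^+(X)\times M(X)\times M^+(Y)$ a *$\delta$-solution* if

$$\phi\lambda\geqslant g-\delta,\qquad w_{\mu,\nu}\leqslant h+\delta,\qquad J(\lambda)\leqslant D(\mu,\nu)+\delta .$$

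Under Condition $S_R$, identity (1) then gives

$$V-R\delta\leqslant J(\lambda)\leqslant D(\mu,\nu)+\delta\leqslant V+(R+1)\delta. \tag{2}$$

The explicit algorithm of [22] has two aims: to avoid maximizing the violation $w_{\mu,\nu}-h$, and to keep the number of retained points small. Its basic operation is the following.

**Search.** Given $(\mu,\nu)$, return any $s\in X$ with $w_{\mu,\nu}(s)>h(s)+\delta$, together with $h(s)$, or report that there is none.

Wu proved finite termination for smooth data on intervals, under several regularity assumptions on the iterates and without a bound on the number of steps. We determine how many searches, and hence how many points, the problem requires. The answer is governed by the set of potentials

$$\mathcal W=\{w_{\mu,\nu}:\ \mu,\nu\geqslant0,\ \mu(X)\leqslant1,\ \nu(Y)\leqslant1\}\subset C(X),$$

which is convex and totally bounded, and depends only on $f$ and $\phi$.

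For a subset $W$ of a normed space, let $H(W,\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $W$. Put $H(\varepsilon)=H(\mathcal W,\varepsilon)$ and

$$L_p(\delta)=\begin{cases}\delta^{-p}&\text{if } p\neq1,\\ \delta^{-1}\log(1/\delta)&\text{if } p=1.\end{cases}$$

THEOREM 1.1. *Let $p>0$ and suppose that $H(\varepsilon)\leqslant A\varepsilon^{-p}$ for all $\varepsilon>0$. Let $0<\delta\leqslant1/2$ and assume Condition $S_R$. Algorithm 3 below, which knows $f,\phi,g,R$ and has access to $h$ only through searches, returns a $\delta$-solution after at most $CL_p(\delta)$ searches. The measure $\lambda$ is concentrated on the points returned by the searches. The constant $C$ depends only on $p,A,R$ and the uniform norms of $f,\phi,g$.*

*If instead $H(\varepsilon)\leqslant A\log^q(2/\varepsilon)$ for $0<\varepsilon\leqslant 1$, where $q\geqslant1$, the same holds with the bound $C\log^q(1/\delta)$, and $C$ depends on $q$ in place of $p$.*

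THEOREM 1.2. *For every $p>0$ there are $X,Y,\phi$, with $f=0$, $g=0$ and $H(\varepsilon)=O(\varepsilon^{-p})$, and a constant $c>0$, such that the following holds for all small $\delta$. Suppose that a deterministic method has access to $h$ only through searches, and returns a $\delta$-solution whenever Condition $S_1$ holds. Then it makes at least $cL_p(\delta)$ searches in the worst case.*

Thus an entropy bound of order $\varepsilon^{-p}$ guarantees a bound of the same order on the number of cuts exactly when $p\ne1$. The next theorem concerns each individual pair of kernels, and applies whatever method is used.

THEOREM 1.3. *Let $X\subset\mathbb R^d$, and let the functions $f(t,\cdot)$ and $\phi(\cdot,y)$ satisfy a common Hölder condition. There are $c,C>0$ with the following property. For every small $\delta$ there are $g,h$ satisfying Condition $S_1$, with $\|g\|_\infty\leqslant\|\phi\|_\infty$, such that in every $\delta$-solution the support of $\lambda$ has at least $cH(C\delta)/\log^2(1/\delta)$ points.*

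For these kernels, no rule for choosing or discarding points can improve the worst-case exponent attained by Algorithm 3.

We now compare these results with earlier work. Convergence of cutting plane methods has been extended to potential-theoretic kernels [11] and to continuous games [1]. For related problems on measures, linear convergence is known when the solution is sparse and nondegenerate [4, 8, 21], and inexact insertion of points is treated in [10]. We assume no such structure. Li and Siegel [15] obtained entropy rates for the orthogonal greedy algorithm in Hilbert space, where the coefficients are signed and there are no constraints.

In dimension $d$, the centre of gravity method of Levin [14] and Newman [20] needs $O(d\log(1/\delta))$ cuts; see also [19]. One can apply it after approximating $\mathcal W$ by a subspace, but the dimension required may be of larger order than the entropy. For example, let $f=0$ and $\phi(s,y)=(s-y)_+$ on $[0,1]^2$. The singular values of this kernel are of order $k^{-2}$, so accuracy $\delta$ requires dimension at least $c\delta^{-2/3}$. On the other hand, $\mathcal W$ consists of convex Lipschitz functions, so $H(\varepsilon)=O(\varepsilon^{-1/2})$ [5], and Theorem 1.1 gives $O(\delta^{-1/2})$ cuts.

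For the $C^\infty$ data on intervals considered in [22], the estimates of [12] and Theorem 1.1 give $O(\delta^{-p})$ cuts for every $p>0$. The algorithm of [22] does not have this property. Take $X=[0,1]$, $Y$ a point, $f=0$, $\phi=g=1$ and $h(s)=s$, and start from $s=1$. The dual solution on a finite set $T$ is $\nu=\min T$, and the search may return $\min T-2\delta$. This takes about $1/(2\delta)$ steps. Our algorithm uses the same search but chooses different trial measures. We make no claim about the arithmetic cost of choosing them.

Section 2 gives two cutting plane algorithms for an arbitrary totally bounded convex set. Section 3 applies them to CQP, and Section 4 proves the lower bounds.

## 2. Two cutting plane algorithms for a convex set

Let $W$ be a nonempty totally bounded convex subset of a normed space $E$ with closed unit ball $B$. A *rule* proposes points $z_1,z_2,\dots\in W$. After proposing $z_k$ it receives an arbitrary $\psi_k\in E^*$ with $\|\psi_k\|\leqslant1$, which it may use in choosing later points. We say that $z\in W$ *survives $L$ cuts* if

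$$\psi_k(z_k-z)\geqslant\delta\qquad\text{for } k=1,\dots,L. \tag{3}$$

Let $\kappa(W,\delta)$ be the least $L$ for which some rule guarantees that no point survives $L$ cuts.

The first algorithm is the centre of gravity method applied to a thickened set $W+K$. Thickening by a Euclidean ball was used for contextual search in [17]. Here $K$ is built from $W$ itself, on infinitely many scales, and this removes the dimension from the estimate. The following lemma is the main step. It is analogous to the relation between entropy and small ball probabilities found by Kuelbs and Li [13] for Gaussian measures, but it needs no Hilbert structure.

LEMMA 2.1. *Let $0<p<1$ and $b=8^{1/(1-p)}$. Let $E$ be finite dimensional, and let $W\subset E$ be a convex body with*

$$H(W,\varepsilon)\leqslant n(\delta/\varepsilon)^p\qquad\text{for } 0<\varepsilon\leqslant\delta. \tag{4}$$

*Then there is a symmetric convex body $K\subset(\delta/4)B$ such that*

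$$\operatorname{vol}(W+K)\leqslant e^{5bn}\operatorname{vol}(K).$$

*Proof.* Put $r=b/2$, so that $r>4$ and $b^p=b/8=r/4$. For $j\geqslant0$ define

$$\varepsilon_j=\frac{\delta}{8}\,b^{-j},\qquad S=W-W,\qquad S_j=S\cap\varepsilon_jB,\qquad K_j=\sum_{i\geqslant j}r^iS_i .$$

Since $r^i\varepsilon_i=2^{-i}\delta/8$, these Minkowski sums converge. Each $K_j$ is a symmetric convex body, and $K=K_0$ lies in $(\delta/4)B$. Write $v=\log\operatorname{vol}$ and

$$\Delta_j=v(K_j)-v(K_{j+1})\geqslant0 .$$

By the Brunn–Minkowski inequality, $s\mapsto v(K_{j+1}+sS_j)$ is concave on $[0,\infty)$. Its increase over $[0,r^j]$ is $\Delta_j$. Hence

$$v(K_j+sS_j)\leqslant v(K_j)+s\,r^{-j}\Delta_j\qquad\text{for } s\geqslant0. \tag{5}$$

A subset of $W$ of diameter at most $\varepsilon_j$ lies in a translate of $S_j$. Thus $W$ is covered by $e^{H(W,\varepsilon_j)}$ translates of $S_j$, and $S$ is covered by $e^{2H(W,\varepsilon_j)}$ translates of $2S_j$. Since $K_j\subset K_{j+1}+r^jS$, it follows that

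$$v(K_j)\leqslant 2H(W,\varepsilon_{j+1})+v(K_{j+1}+2r^jS_{j+1}).$$

Applying (5) with the index $j+1$, we obtain

$$\Delta_j\leqslant2H(W,\varepsilon_{j+1})+\frac2r\,\Delta_{j+1}. \tag{6}$$

The set $S$ is convex and contains $0$, so $S_i\subset bS_{i+1}$. Therefore $K_j\subset2K_{j+1}$ and $\Delta_j\leqslant(\dim E)\log2$. In particular $(2/r)^j\Delta_j\to0$. This is the only place where the dimension appears.

By (4), $H(W,\varepsilon_{j+1})\leqslant n\,8^pb^p\,b^{pj}\leqslant nb\,b^{pj}$. Iterating (6) now gives

$$\Delta_0\leqslant2nb\sum_{j\geqslant0}\Big(\frac{2b^p}{r}\Big)^j=4nb .$$

Finally, cover $W$ by translates of $S_0$ and use (5) with $j=0$ and $s=1$:

$$v(W+K)\leqslant H(W,\varepsilon_0)+v(K_0+S_0)\leqslant 8^pn+v(K)+\Delta_0\leqslant v(K)+5bn. \qquad\square$$

We return to a general normed space, and suppose that $W$ satisfies (4).

**Algorithm 1:**

**Step 0.** Choose a finite $\delta/4$-net in $W$, and let $W_0$ be its convex hull. Translate $W$ so that $0\in W_0$, and let $E_0$ be the linear span of $W_0$. If $E_0=\{0\}$, propose $0$ at every step. Otherwise let $K\subset E_0$ be given by Lemma 2.1 for $W_0$. Set $G_1=W_0+K$ and $k=1$.

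**Step 1.** Let $c_k$ be the centroid of $G_k$. Propose a point $z_k\in W_0$ with $c_k-z_k\in K$, and receive $\psi_k$.

**Step 2.** Set $G_{k+1}=\{x\in G_k:\psi_k(x)\leqslant\psi_k(c_k)\}$. Increase $k$ by one and return to Step 1.

Lemma 2.1 applies because the subset $W_0$ inherits (4). Each $G_k$ is a convex body in $E_0$ contained in $W_0+K$, so Step 1 is possible.

THEOREM 2.2. *If (4) holds with $0<p<1$ and $n\geqslant1$, then*

$$\kappa(W,\delta)\leqslant12\cdot8^{1/(1-p)}\,n .$$

*Proof.* If $E_0=\{0\}$, no point survives one cut. Otherwise suppose that $z$ survives $L$ cuts of Algorithm 1, and take $z_0\in W_0$ with $\|z-z_0\|\leqslant\delta/4$. For $x\in z_0+K$ and $k\leqslant L$,

$$\psi_k(x)\leqslant\psi_k(z)+\delta/2\leqslant\psi_k(z_k)-\delta/2\leqslant\psi_k(c_k)-\delta/4 .$$

So $z_0+K\subset G_{L+1}$, and none of these $\psi_k$ vanishes on $E_0$.

By Grünbaum's theorem [9], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Hence

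$$\operatorname{vol}(K)\leqslant(1-1/e)^L\operatorname{vol}(W_0+K).$$

Lemma 2.1 gives $L\leqslant11bn$, and so $\kappa(W,\delta)\leqslant11bn+1\leqslant12bn$. $\square$

Theorem 2.2 uses the entropy at all scales below $\delta$. The second algorithm uses only the scales from $\delta/4$ upwards. It maximizes a weighted sum of entropies, a device related to chaining in sequential prediction [7] and to multiscale entropic regularization [6].

For the rest of this section put $\varepsilon_j=2^{j-2}\delta$, $j\geqslant0$. Let $\mathcal P_j$ be a partition of $W$ into $e^{H(W,\varepsilon_j)}$ cells of diameter at most $\varepsilon_j$. For a finitely supported probability measure $P$ on $W$, define

$$\Phi(P)=-\sum_{j\geqslant0}\varepsilon_j\sum_{C\in\mathcal P_j}P(C)\log P(C).$$

Only finitely many $j$ contribute, since $\mathcal P_j$ has one cell for large $j$.

**Algorithm 2:**

**Step 0.** Choose a finite $\delta/4$-net $N_1$ in $W$, and set $k=1$.

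**Step 1.** Let $P_k$ maximize $\Phi$ over the probability measures on $N_k$. Propose the mean $z_k$ of $P_k$, and receive $\psi_k$. If $N_k$ is empty, propose any point of $W$.

**Step 2.** Set $N_{k+1}=\{x\in N_k:\psi_k(x)\leqslant\psi_k(z_k)-3\delta/4\}$. Increase $k$ by one and return to Step 1.

THEOREM 2.3. *For every nonempty totally bounded convex set $W$ and every $\delta>0$,*

$$\kappa(W,\delta)\leqslant1+\sum_{j\geqslant0}2^{j-1}H(W,2^{j-2}\delta).$$

*Proof.* Suppose that $z$ survives $L$ cuts of Algorithm 2. A point of $N_1$ within $\delta/4$ of $z$ is never removed, so $N_{L+1}$ is nonempty. Fix $k\leqslant L$, and write $P=P_k$ and $Q=P_{k+1}$.

The right derivative of $\Phi(P+s(Q-P))$ at $s=0$ is nonpositive. Hence no cell has $Q(C)>0=P(C)$, since the derivative would then be $+\infty$. Computing the derivative gives

$$-\sum_j\varepsilon_j\sum_{C\in\mathcal P_j}\big(Q(C)-P(C)\big)\log P(C)\leqslant0,$$

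which is the same as

$$\Phi(P)-\Phi(Q)\geqslant\sum_j\varepsilon_j\sum_{C\in\mathcal P_j}Q(C)\log\frac{Q(C)}{P(C)} . \tag{7}$$

Let $U_j$ be the union of the cells of $\mathcal P_j$ that have positive $Q$-measure. By Jensen's inequality, the inner sum in (7) is at least $-\log P(U_j)\geqslant1-P(U_j)$.

Put $\ell(x)=\psi_k(x-z_k)+3\delta/4$. Then $\ell\leqslant0$ on the support of $Q$, so $\ell\leqslant\varepsilon_j$ on $U_j$. Therefore

$$\Phi(P)-\Phi(Q)\geqslant\sum_j\varepsilon_j\,P(\ell>\varepsilon_j).$$

Every real number $t$ satisfies $t\leqslant\varepsilon_0+\sum_j\varepsilon_j\mathbf 1_{\{t>\varepsilon_j\}}$. Since $\int\ell\,dP=3\delta/4$ and $\varepsilon_0=\delta/4$, we conclude that

$$\Phi(P_k)-\Phi(P_{k+1})\geqslant\delta/2 .$$

Finally, $0\leqslant\Phi\leqslant\sum_j\varepsilon_jH(W,\varepsilon_j)$, so $L\leqslant(2/\delta)\sum_j\varepsilon_jH(W,\varepsilon_j)$. $\square$

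COROLLARY 2.4. *Suppose that $H(W,\varepsilon)\leqslant A\varepsilon^{-p}$ for all $\varepsilon>0$. Then*

$$\kappa(W,\delta)\leqslant CL_p(\delta)\qquad\text{for } 0<\delta\leqslant1/2,$$

*where $C$ depends only on $p$, $A$ and the diameter of $W$. In particular, any convex $1$-Lipschitz function $F$ on $E$ can be minimized over $W$ to within $\delta$ using $CL_p(\delta)$ evaluations of $F$ and of a subgradient.*

*Proof.* For $p<1$, apply Theorem 2.2 with $n=\max(1,A\delta^{-p})$. For $p>1$, the terms of the sum in Theorem 2.3 are bounded by a convergent geometric series. For $p=1$, each term is at most $2A/\delta$, and the terms vanish once $2^{j-2}\delta$ exceeds the diameter of $W$.

For the last assertion, let $\psi_k$ be a subgradient of $F$ at $z_k$, and let $L=\kappa(W,\delta)$. If $F(z_k)>\inf_WF+\delta$ for all $k\leqslant L$, then some $z\in W$ satisfies $\psi_k(z_k-z)\geqslant F(z_k)-F(z)\geqslant\delta$ for all $k\leqslant L$. This contradicts the choice of $L$. $\square$

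## 3. An explicit algorithm for CQP

Put $M=2R+1$ and $M'=1+\frac12M^2\|f\|_\infty+M\|g\|_\infty$. Call a pair $(\mu,\nu)$ *admissible* if both measures are nonnegative and have mass at most $M$. Give $C(X)\times\mathbb R$ the norm $\max(\|w\|_\infty,|t|)$, and define

$$Z=\{(w_{\mu,\nu},t):\ (\mu,\nu)\text{ admissible},\ -M'\leqslant t\leqslant D(\mu,\nu)\}.$$

This set does not depend on $h$. It is convex because $D$ is concave. It lies in $M\mathcal W\times[-M',M']$, so

$$H(Z,\varepsilon)\leqslant H(\varepsilon/M)+\log\lceil2M'/\varepsilon\rceil. \tag{8}$$

**Algorithm 3:**

**Step 0.** Take Algorithm 1 or Algorithm 2 as the rule for $Z$, with tolerance $\delta/2$. Let $L$ be the integer part of the corresponding bound in Theorem 2.2 or 2.3, so that no point survives $L$ cuts. Set $T=\emptyset$ and $k=1$.

**Step 1.** Let $z_k=(w_k,t_k)$ be the point proposed by the rule. Choose an admissible pair $(\mu^k,\nu^k)$ with $w_k=w_{\mu^k,\nu^k}$ and $t_k\leqslant D(\mu^k,\nu^k)$.

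**Step 2.** Perform a search at $(\mu^k,\nu^k)$. If it returns a point $s_k$, add $s_k$ to $T$ and set $\psi_k(w,t)=w(s_k)$. Otherwise mark the index $k$ and set $\psi_k(w,t)=-t$.

**Step 3.** If $k<L$, pass $\psi_k$ to the rule, increase $k$ by one and return to Step 1.

**Step 4.** Let $m$ be a marked index with the largest $t_m$. Let $\lambda\in M^+(T)$ be a vector of Lagrange multipliers for

$$\sup\{t:\ (w,t)\in Z,\ \ w(s)\leqslant h(s)+\delta/2\ \text{ for } s\in T\}. \tag{9}$$

Output $(\lambda,\mu^m,\nu^m)$.

The slack $\delta/2$ in (9) ensures that multipliers exist and bounds their mass. No constraint qualification beyond Condition $S_R$ is needed.

THEOREM 3.1. *Under Condition $S_R$, Step 4 is well defined and its output is a $\delta$-solution.*

*Proof.* The point $z^*=(w_{\mu^*,\nu^*},V)$ belongs to $Z$. If no index were marked, $z^*$ would survive all $L$ cuts. Hence $m$ exists.

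Let $(w,t)$ be feasible for (9). For each unmarked $k$ we have $w_k(s_k)-w(s_k)>\delta/2$. If also $t\geqslant t_m+\delta/2$, then $(w,t)$ would survive all $L$ cuts. So the value of (9) is at most $t_m+\delta/2$.

The point $z^*$ satisfies the finitely many inequalities in (9) strictly. A convex program with finite value and a strictly feasible point has Lagrange multipliers [18, Section 8.3]. Thus $\lambda$ exists, and every admissible pair satisfies

$$D(\mu,\nu)+\int_X(h-w_{\mu,\nu})\,d\lambda+\frac\delta2\,\lambda(X)\leqslant t_m+\frac\delta2 . \tag{10}$$

Since $m$ is marked, $w_m\leqslant h+\delta$ on $X$. Applying (1) to $\mu^*$ and $(\mu^m,\nu^m)$, we get

$$t_m\leqslant D(\mu^m,\nu^m)\leqslant V+R\delta. \tag{11}$$

Take $(\mu,\nu)=(\mu^*,\nu^*)$ in (10). With (11), this gives $\lambda(X)\leqslant2R+1=M$.

We may therefore take $\mu=\lambda$ in (10). By (1),

$$J(\lambda)+\int_Y(g-\phi\lambda)\,d\nu\leqslant t_m+\delta/2$$

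for every $\nu\geqslant0$ of mass at most $M$. Writing $\eta=\max_Y(g-\phi\lambda)_+$, we obtain

$$J(\lambda)+M\eta\leqslant t_m+\delta/2. \tag{12}$$

In particular $J(\lambda)\leqslant D(\mu^m,\nu^m)+\delta$.

Finally, (1) applied to $\lambda$ and $(\mu^*,\nu^*)$ gives $J(\lambda)\geqslant V-R\eta$. Combining this with (11) and (12) yields $(R+1)\eta\leqslant(R+\frac12)\delta$. Hence $\phi\lambda\geqslant g-\delta$. $\square$

*Proof of Theorem 1.1.* Algorithm 3 makes $L$ searches, and $\lambda$ is concentrated on $T$. It remains to bound $L$.

If $H(\varepsilon)\leqslant A\varepsilon^{-p}$, then (8) gives $H(Z,\varepsilon)\leqslant A'\varepsilon^{-p}$ for all $\varepsilon>0$. Both $A'$ and the diameter of $Z$ are bounded in terms of the quantities listed in the theorem. Use Algorithm 1 when $p<1$ and Algorithm 2 when $p\geqslant1$. As in Corollary 2.4, $L\leqslant CL_p(\delta)$.

In the logarithmic case, (8) gives, for $\varepsilon\leqslant\delta/2$,

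$$H(Z,\varepsilon)\leqslant A'\log^q(2/\varepsilon)\leqslant A''\log^q(4/\delta)\Big(\frac{\delta}{2\varepsilon}\Big)^{1/2}.$$

Now apply Theorem 2.2 with exponent $1/2$ and tolerance $\delta/2$. $\square$

## 4. Lower bounds for CQP

In the examples for Theorem 1.2 we take $f=0$, $g=0$ and $Y=\{0,1\}^{\mathbb N}$. The unknown function is $h=\phi(\cdot,y)$ for some $y\in Y$. Condition $S_1$ then holds, with $\mu^*=0$ and $\nu^*$ the unit mass at $y$.

We first construct the kernel for $p=1$. A *node* is a finite binary word $v$, its *level* $|v|$ is its length, and $[v]\subset Y$ is the set of sequences that begin with $v$. Consider the discrete set with one point for each node of positive level, and one further point for each nonempty set $\Lambda$ of nodes of a common positive level. Let $X$ be its one-point compactification, and define

$$\phi(v,y)=\frac{\mathbf 1_{[v]}(y)}{|v|},\qquad \phi(\Lambda,y)=-\frac1{\#\Lambda}\sum_{v\in\Lambda}\phi(v,y),\qquad\phi(\infty,y)=0. \tag{13}$$

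Only finitely many points of $X$ belong to level $i$, and $|\phi|\leqslant1/i$ at these points. Hence $\phi$ is continuous.

The use of a subtree of heavy nodes in the next proof follows Lifshits's treatment of critical summation operators on trees [16].

LEMMA 4.1. *For the kernel (13), $H(\varepsilon)\leqslant9/\varepsilon$ for all $\varepsilon>0$.*

*Proof.* The distance between two elements of $\mathcal W$ is the supremum of their differences at the nodes. At a node $v$, the potential of $\nu$ equals $\nu([v])/|v|$.

Let $0<\gamma<1$ and $m=\lceil1/\gamma\rceil$, and let $\nu\geqslant 0$ have mass at most $1$. Call a node $v$ of positive level *heavy* if $\nu([v])>\gamma|v|$. The heavy nodes and the root form a finite subtree $\mathcal T$. The sets $[v]$ belonging to its leaves are disjoint, so the levels of the leaves sum to less than $1/\gamma$. Hence $\mathcal T$ has at most $m$ nodes.

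List these nodes in depth-first order as $u_1,u_2,\dots$. Two bits per node, recording which children are present, determine $\mathcal T$. So there are at most $4^m$ possible trees.

Let $\beta_i$ be the $\nu$-measure of the sequences whose last node in $\mathcal T$ is one of $u_1,\dots,u_i$, and put $\beta_0=0$. The integers $\lfloor\beta_i/\gamma\rfloor$, $i\geqslant1$, form a nondecreasing sequence in $\{0,\dots,m\}$ of length at most $m$. For a given tree there are at most $\binom{2m}{m}\leqslant4^m$ such sequences.

Suppose that two measures have the same tree and the same sequence. If $v$ is heavy, then $\nu([v])=\beta_j-\beta_i$ for indices determined by $\mathcal T$ and $v$. The two potentials therefore differ by at most $2\gamma$ at $v$. At every other node of positive level, both potentials lie in $[0,\gamma]$. Thus $H(2\gamma)\leqslant m\log16$.

For $\varepsilon<1$ this gives $H(\varepsilon)\leqslant(3/\varepsilon)\log16\leqslant9/\varepsilon$. For $\varepsilon\geqslant1$ we have $H(\varepsilon)=0$. $\square$

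*Proof of Theorem 1.2.* It is enough to answer any $L\geqslant cL_p(\delta)$ successive searches with violated points, consistently with a single function $h=\phi(\cdot,y)$. Indeed, if a method stops after fewer than $L$ searches, we treat its output $(\mu,\nu)$ as one more search. The output then violates $w_{\mu,\nu}\leqslant h+\delta$.

*Case $p\neq1$.* Let $X=\{\pm1,\pm2,\dots\}\cup\{\infty\}$ be the one-point compactification. Put $a_i=i^{-1/p}$, $\phi(\pm i,y)=\pm a_iy_i$ and $\phi(\infty,y)=0$. Then

$$H(\varepsilon)\leqslant\sum_{i<\varepsilon^{-p}}\log\lceil a_i/\varepsilon\rceil=O(\varepsilon^{-p}).$$

Let $w$ be the potential submitted in the $i$th search, where $i\leqslant(3\delta)^{-p}$, so that $a_i\geqslant3\delta$. If $w(i)>\delta$, set $y_i=0$ and return the point $i$ with $h(i)=0$. Otherwise set $y_i=1$ and return $-i$ with $h(-i)=-a_i$. This point is violated because $w(-i)\geqslant-\delta>-a_i+\delta$. We can thus answer $\lfloor(3\delta)^{-p}\rfloor$ searches.

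*Case $p=1$.* Use the kernel (13), and put

$$k_i=\Big\lfloor\frac1{6i\delta}\Big\rfloor,\qquad i_0=\lceil\log_2(1/\delta)\rceil,\qquad i_1=\Big\lfloor\frac1{6\delta}\Big\rfloor .$$

We maintain a nonempty set $\Lambda$ of at most $2k_i$ nodes of a common level $i$. Initially $i=i_0$ and $\#\Lambda=2k_{i_0}$, which is possible because $2^{i_0}\geqslant1/\delta$. While $i<i_1$, we answer a submitted potential $w$ as follows.

(a) If $w(v)>\delta$ for some $v\in\Lambda$, return $v$ with $h(v)=0$, and delete $v$ from $\Lambda$.

(b) Otherwise return the point $\Lambda$ with $h(\Lambda)=-1/(i\,\#\Lambda)$. This point is violated because $w(\Lambda)\geqslant-\delta$ and $h(\Lambda)\leqslant-3\delta$.

As soon as $\#\Lambda=k_{i+1}$, replace $\Lambda$ by the $2k_{i+1}$ children of its elements and increase $i$ by one. Since $k_{i+1}\geqslant1$ for $i<i_1$, the set never becomes empty.

At any moment, choose a sequence $y$ that passes through a node of the current $\Lambda$. It avoids every deleted node, and it passes through exactly one node of every set returned in (b). So all answers given so far agree with $h=\phi(\cdot,y)$.

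Level $i$ lasts for at least $2k_i-k_{i+1}\geqslant k_i$ searches. The number of searches that we can answer is therefore at least

$$\sum_{i=i_0}^{i_1-1}k_i\geqslant\frac1{6\delta}\log\frac{i_1}{i_0}-i_1=\Big(\frac16-o(1)\Big)\frac1\delta\log\frac1\delta .$$

Together with Lemma 4.1, this proves the theorem. $\square$

The same answers show that $\kappa(\mathcal W,\delta)\geqslant c\delta^{-1}\log(1/\delta)$ for the kernel (13). Hence Corollary 2.4 cannot be replaced by a bound $\kappa(W,\delta)\leqslant C(1+H(W,c\delta))$ valid for all convex sets.

We turn to Theorem 1.3. A class $\mathcal F$ of functions *$\gamma$-shatters* the points $s_1,\dots,s_n$ if there is $\tau\in\mathbb R^n$ with the following property: for each $\sigma\in\{-1,1\}^n$, some $u\in\mathcal F$ satisfies $\sigma_i(u(s_i)-\tau_i)\geqslant\gamma$ for all $i$. We use two published results, in which $C_0\geqslant1$ is an absolute constant.

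**(F1)** (Alon, Ben-David, Cesa-Bianchi and Haussler [2].) Let $\mathcal F$ be a class of functions on $m$ points with values in $[-a,a]$, and let $0<\gamma<a$. If $n$ is the largest size of a $\gamma$-shattered set, then in the uniform norm
$$H(\mathcal F,C_0\gamma)\leqslant C_0\,n\log^2(2ma/\gamma).$$

**(F2)** (Artstein, Milman and Szarek [3].) Let $\mathcal A$ be a compact subset of a Hilbert space with unit ball $\mathcal B$. The entropy of the absolutely convex hull of $\mathcal A$ at scale $r$ is at most $C_0$ times the entropy of $\mathcal B$ at scale $r/C_0$ in the seminorm $\sup_{x\in\mathcal A}|\langle\cdot,x\rangle|$.

The constants in [3] do not depend on the dimension, so this form of (F2) follows from the finite dimensional one on replacing $\mathcal A$ by a finite net.

*Proof of Theorem 1.3.* Let $\mathcal U$ and $\mathcal V$ be the sets of functions $\phi^*\nu$ and $f\mu$, respectively, for nonnegative measures of mass at most $1$. Let $\mathcal B$ be the unit ball of the Hilbert space with reproducing kernel $f$. Entropies are taken in $C(X)$ unless stated otherwise.

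Cover $\mathcal V$ by sets of Hilbert diameter at most $\sqrt\varepsilon$. Each of them lies in a translate of $\sqrt\varepsilon\,\mathcal B$, which can be covered by $e^{H(\mathcal B,\sqrt\varepsilon)}$ sets of uniform diameter at most $\varepsilon$. Applying (F2) to $\mathcal A=\{f(t,\cdot):t\in X\}$, we obtain

$$H(2\varepsilon)\leqslant H(\mathcal U,\varepsilon)+H(\mathcal V,\varepsilon)\leqslant H(\mathcal U,\varepsilon)+(C_0+1)\,H(\mathcal B,\sqrt\varepsilon/C_0). \tag{14}$$

The classes $\mathcal U$ and $\mathcal B$ are uniformly bounded and uniformly Hölder. For $\mathcal B$, this follows from $|u(s)-u(t)|^2\leqslant f(s,s)-2f(s,t)+f(t,t)$. To accuracy $\gamma$, we may therefore replace $X$ by a finite subset of size polynomial in $1/\gamma$.

Take $\varepsilon$ in (14) to be a sufficiently large multiple of $\delta$, and apply (F1). We find a set $S=\{s_1,\dots,s_n\}\subset X$ with

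$$n\geqslant c'H(C\delta)/\log^2(1/\delta)$$

for which one of the following holds:

(i) $\mathcal U$ $\gamma$-shatters $S$, with $\gamma=7\delta$;

(ii) $\mathcal B$ $\gamma$-shatters $S$, with $\gamma=9\sqrt\delta$.

We may assume $n\geqslant1$. By the separation theorem, the restriction to $S$ of a convex class that $\gamma$-shatters $S$ contains the whole cube $\tau+[-\gamma,\gamma]^n$.

In case (i), choose $\nu_0\geqslant0$ of mass at most $1$ with $\phi^*\nu_0=\tau$ on $S$, and put $\mathcal F=\phi^*\nu_0-\mathcal U$. In case (ii), put $\nu_0=0$ and $\mathcal F=\mathcal B$, which is symmetric. In both cases the restriction of $\mathcal F$ to $S$ contains $[-\gamma,\gamma]^n$.

Choose $\rho>0$ so that the open balls $O_i$ of radius $\rho$ about the points $s_i$ are disjoint, and each $u\in\mathcal F$ varies by at most $\gamma$ on each $O_i$. Let $\Gamma$ be a uniform bound for $\mathcal F$, and let $\mu_0$ be the uniform probability measure on $S$. Define

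$$\pi(s)=\Gamma\min\{1,\operatorname{dist}(s,S)/\rho\},\qquad g=\phi\mu_0,\qquad h=w_{\mu_0,\nu_0}+\pi .$$

By (1), the pair $(\mu_0,\nu_0)$ verifies Condition $S_1$. By (1) and (2), the measure $\lambda$ of any $\delta$-solution satisfies

$$\tfrac12\|\lambda-\mu_0\|_f^2+\int_X\pi\,d\lambda+\int_Y(\phi\lambda-g)\,d\nu_0\leqslant2\delta. \tag{15}$$

Suppose that the support of $\lambda$ has fewer than $n/4$ points. Then $I=\{i:\lambda(O_i)=0\}$ has at least $3n/4$ elements. Choose $u\in\mathcal F$ with $u(s_i)=-\gamma$ for $i\in I$ and $u(s_i)=\gamma$ for $i\notin I$. We have $u+\pi\geqslant0$ outside $\bigcup_{i\in I}O_i$, and $\int u\,d\mu_0\leqslant-\gamma/2$. Hence

$$\frac\gamma2\leqslant\int_X\pi\,d\lambda+\int_Xu\,d(\lambda-\mu_0). \tag{16}$$

In case (i), $u=\phi^*\nu_0-\phi^*\nu_1$ for some $\nu_1\geqslant0$ of mass at most $1$. Since $\phi\lambda\geqslant g-\delta$,

$$\int_Xu\,d(\lambda-\mu_0)=\int_Y(\phi\lambda-g)\,d(\nu_0-\nu_1)\leqslant\int_Y(\phi\lambda-g)\,d\nu_0+\delta .$$

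Then (15) and (16) give $\gamma\leqslant6\delta$, a contradiction.

In case (ii), $\int_Xu\,d(\lambda-\mu_0)\leqslant\|\lambda-\mu_0\|_f$. Then (15) and (16) give $\gamma\leqslant4\delta+4\sqrt\delta\leqslant8\sqrt\delta$, again a contradiction.

So the support of $\lambda$ has at least $n/4$ points. $\square$
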